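# Rate-optimal concordance screening for left-truncated and right-censored data with long, short or no follow-up

Claude

*Autonomous unpublished manuscript*

**Keywords:** Biased sampling; Entry times; Minimax rate; Sure screening property; Ultrahigh-dimensionality

**Abstract.** Chen (2024) screens ultrahigh-dimensional covariates for left-truncated and right-censored data with a weighted concordance index. That theory needs bounded covariates and bounded inverse probability weights. We remove both requirements by also using the association between covariates and entry times. We assume that truncation and censoring are independent of the lifetime and covariates, that the hazard is bounded, and that a second-moment condition holds. For $n$ subjects and $n\le p\le e^n$ covariates, we find the minimax rate for estimating the concordance signals under every distribution of entry and follow-up. We also find the minimax screening threshold for a signal that dominates them. Both are attained up to constants without knowledge of that distribution. When entry times have a regular density, the window avoids the origin, and about $d$ failures are expected, the threshold has order $\min\{(\log p/n)^{1/3},(\log p)^{1/2}(nd)^{-1/4}\}$. Sure screening is then possible even if no failure is observed.

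## 1. Introduction

A prevalent cohort recruits only subjects who have survived to an entry time, and follows them for a limited period. This produces left-truncated and right-censored (LTRC) data. The entry times are themselves informative about covariate effects. Huang and Qin (2013) used them to gain efficiency in the additive hazards model, and Wu et al. (2018) did so in the Cox model. Regression without follow-up has been studied under length-biased sampling (van Es et al., 2006; Chan, 2013). These results concern semiparametric models of fixed dimension.

When covariates far outnumber subjects, a usual first step is marginal screening (Fan and Lv, 2008). Ma et al. (2017) based it on the concordance index (C-index). Procedures for right-censored responses include those of Gorst-Rasmussen and Scheike (2013), Song et al. (2014) and Chen et al. (2026).

The closest work is Chen (2024), whose CI-LTRC procedure is built on the C-index of Hartman et al. (2023). Theorem 3.1 there gives a deviation bound that is informative for errors of order at least $\sqrt{\log p/n}$, and a sure screening property. It assumes bounded covariates, and its proof needs the probability of being under follow-up to be bounded away from zero. This fails when follow-up is short, or when the earliest failure times are of interest. We know of no optimal rates for LTRC screening in these cases.

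We keep the target of Chen (2024) and change the statistic. Assuming independent truncation and censoring, a bounded hazard and a second-moment condition, we prove a probabilistic bound and a sure screening property for every distribution of entry and follow-up. We also prove lower bounds for every such distribution.

The gain can be polynomial in $n$. In the short follow-up design of Section 6.2, with about $d$ failures and $\log n\ll d\ll n$, the error of CI-LTRC is at least of order $\min\{1,\sqrt{\log p/d}\}$. The optimal error, which we attain, has order
$$
d^{-1/2}+\min\Big\{\Big(\frac{\log p}{n}\Big)^{1/3},\ \frac{(\log p)^{1/2}}{(nd)^{1/4}}\Big\},
$$
and the optimal screening threshold is the second term alone. If $d\asymp\log p\asymp\sqrt n$, CI-LTRC is not uniformly consistent over the covariates, whereas our error is $O_P(n^{-1/6})$.

The idea of using entry times comes from the regression papers above. Our weights follow the modulus-of-continuity construction of Donoho (1994); Polyanskiy and Wu (2019) use related moduli for interval censoring. Heavy tails are handled as in Catoni (2012).

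Section 2 describes the data and the signal, and Section 3 gives the procedure and two theorems. These are proved in Sections 4 and 5. Section 6 evaluates the rates in three designs, and Section 7 discusses limitations.

## 2. Preliminary

### 2.1. Data structure

Let $\widetilde T$ be the lifetime and $\widetilde{\mathbf X}=(\widetilde X_1,\ldots,\widetilde X_p)^\top$ the covariates in the target population. Let $\widetilde A\ge0$ be the truncation time and $C\ge0$ the residual censoring time. A subject is recruited if $\widetilde T\ge\widetilde A$, and we drop the tildes for recruited subjects. With $Y=\min(T,A+C)$ and $\Delta=\mathbb I(T\le A+C)$, we observe $n$ independent copies $(A_i,Y_i,\Delta_i,\mathbf X_i)$. We assume:

(A1) $(\widetilde A,C)$ is independent of $(\widetilde T,\widetilde{\mathbf X})$.

(A2) $\widetilde A+C\le1$.

Chen (2024) states independence conditionally on the covariates, but estimates the weights by pooling all subjects. Assumption (A1) is the usual condition under which pooled weights remove the sampling bias. It allows $C$ to depend on $\widetilde A$. Assumption (A2) scales the study horizon to one. It can be enforced by discarding later entrants and censoring at the horizon.

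We call the law $Q$ of $(A,C)$ the *design*. Given $(A,C)=(a,c)$, the pair $(T,\mathbf X)$ has the law of $(\widetilde T,\widetilde{\mathbf X})$ given $\widetilde T\ge a$. Put
$$
G(t)=P(A<t\le A+C),\qquad y(t)=P(A<t\le Y).
$$
The design is unknown, may depend on $n$, and may have $C\equiv0$.

Fix $K\ge4$ and a window $W=[\tau_{\rm A},\tau_{\rm C}]\subseteq[0,1]$ of length $|W|\ge1/K$. Throughout,
$$
8\le n\le p,\qquad \log p\le L\le n,\qquad \epsilon=\sqrt{L/n},
$$
where $L$ is a confidence parameter whose default value is $\log p$. The positive constants $M$ and $c$ may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on $K$. Unmarked integrals are over $[0,1]$ with respect to $dt$.

### 2.2. Overview of the C-index signal

The CI-LTRC statistic is
$$
\widehat\rho_k^{\,\rm CI}=\sum_{i,j}\pi_{ij}(X_{ik}-X_{jk}),\qquad
\pi_{ij}\propto\frac{\mathbb I(\tau_{\rm A}<Y_i<Y_j,\ Y_i<\tau_{\rm C},\ \Delta_i=1,\ A_j\le Y_i)}{\widehat G(Y_i)^2},\tag{1}
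$$
where the $\pi_{ij}$ sum to one and $\widehat G$ estimates $G_0(t)=P(\widetilde A<t\le\widetilde A+C)$. When $G_0>0$ on $W$, its population version is
$$
\rho_k=E\big(\widetilde X_k-\widetilde X_k^*\mid\tau_{\rm A}<\widetilde T<\widetilde T^*,\ \widetilde T<\tau_{\rm C}\big),
$$
where the star marks an independent copy. We take this as the definition of $\rho_k$ for every design.

Suppose that $\widetilde T$ has survivor function $S(t)=\exp(-\int_0^t\lambda)$ on $[0,1]$. Define
$$
m_k(t)=E(\widetilde X_k\mid\widetilde T\ge t),\qquad b_k(t)=E(\widetilde X_k\mid\widetilde T=t).
$$
By (A1) and the identity $(Sm_k)'=-\lambda Sb_k$,
$$
E(X_k\mid A)=m_k(A),\qquad m_k'=\lambda(m_k-b_k).\tag{2}
$$
Thus entries measure the level of $m_k$, and failures measure its slope.

Write $\theta_k(\phi)=\int\phi\,m_k'$ and
$$
\Lambda(t)=\int_{\tau_{\rm A}}^t\lambda,\qquad \phi_0=e^{-2\Lambda}\mathbb I_W,\qquad D=\int\phi_0\lambda=\frac{1-\phi_0(\tau_{\rm C})}2 .
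$$
Conditioning on $\widetilde T$ gives $D\rho_k=\int\phi_0\lambda(b_k-m_k)$. By (2) and integration by parts,
$$
D\rho_k=-\theta_k(\phi_0)=m_k(\tau_{\rm A})-\int m_k\,d\nu .\tag{3}
$$
Here $\nu$ is the probability measure on $W$ with density $2\lambda\phi_0$ and an atom of mass $\phi_0(\tau_{\rm C})$ at $\tau_{\rm C}$. Hence
$$
\sigma_k:=\max_{t\in W}|m_k(t)-m_k(\tau_{\rm A})|\ \ge\ D|\rho_k|.\tag{4}
$$
The signal $\sigma_k$ vanishes if $\widetilde X_k$ is independent of $\widetilde T$. It also registers effects that cancel in $\rho_k$.

## 3. Main results

### 3.1. Feature screening via an entry-augmented C-index

Let $N=\lfloor n/2\rfloor$. Subjects $i=1,\ldots,N$ form the main sample, and subjects $j=N+1,\ldots,2N$ form a pilot sample. Let $\psi(x)=\max\{-1,\min(x,1)\}$. From the pilot sample compute
$$
R_0(t)=\sum_j\mathbb I(A_j<t\le Y_j),\qquad R=R_0+L,\qquad
\widetilde\Lambda(t)=\sum_{j:\Delta_j=1}\frac{\mathbb I(\tau_{\rm A}<Y_j\le t)}{R_0(Y_j)},
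$$
$$
\widetilde m_k(t)=\frac1{\sqrt{LR(t)}}\sum_j\mathbb I(A_j<t\le Y_j)\,\psi\Big(\sqrt{L/R(t)}\,X_{jk}\Big).
$$
For a vector $v$ and a function $w$, define
$$
Z_k(v,w)=\sum_{i\le N}\psi(v_iX_{ik})-\sum_{i\le N}\Delta_i\,\psi\big[w(Y_i)\{X_{ik}-\widetilde m_k(Y_i)\}\big].\tag{5}
$$
The second sum is a clipped weighted log-rank score, related to the statistic of Gorst-Rasmussen and Scheike (2013). The first sum will use the entry times.

Let $\mathcal L$ be the set of 1-Lipschitz functions on $[0,1]$, and put
$$
\widehat{\mathcal E}(f,g)=\sum_{i\le N}f(A_i)g(A_i)+\int Rf'g',\qquad\widehat{\mathcal E}(g)=\widehat{\mathcal E}(g,g).
$$
For a step function $\phi$ that is not almost everywhere zero, define
$$
\widehat\omega(\phi)=\sup\Big\{\int\phi g':g\in\mathcal L,\ \widehat{\mathcal E}(g)\le L\Big\},\qquad
g_\phi=\arg\max_{g\in\mathcal L}\Big\{\int\phi g'-\frac{\widehat\omega(\phi)}{2L}\widehat{\mathcal E}(g)\Big\}.\tag{6}
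$$
Since $R\ge L$, the form $\widehat{\mathcal E}$ defines an equivalent norm on the Sobolev space $H^1[0,1]$, in which $\mathcal L$ is closed and convex. So $g_\phi$ exists and is unique.

Linear interpolation of $g$ at $0$, $1$, the $A_i$, and the jumps of $R$ and $\phi$ preserves $\int\phi g'$ and does not increase $\widehat{\mathcal E}(g)$. Both problems in (6) are therefore finite-dimensional convex programs. Neither involves the covariates.

Write $Z_k(\phi)$ for (5) with $v_i=g_\phi(A_i)$ and $w=g_\phi'$. Our estimator is
$$
\widehat\rho_k=-\frac{\widehat\omega(\widetilde\phi)Z_k(\widetilde\phi)}{L\widetilde D},\qquad
\widetilde\phi=e^{-2\widetilde\Lambda}\mathbb I_W,\qquad
\widetilde D=\frac{1-\min\{\widetilde\phi(\tau_{\rm C}),e^{-2/K}\}}2 .
$$

For screening we use a fixed family $\Phi=\Phi_1\cup\Phi_2$ of functions that vanish off $W$.

- $\Phi_1$ consists of the indicators of $[\tau_{\rm A},\tau_{\rm A}+l|W|/n]$, $l=1,\ldots,n$.
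- With $H=\lceil L/2\rceil$, $\Phi_2$ consists of the nonzero nonincreasing functions on $W$ that are constant on each of $H$ equal subintervals and take values in $\{0,1/H,\ldots,1\}$.

The estimated active set is
$$
\widehat{\mathcal I}=\Big\{k:\max_{\phi\in\Phi}|Z_k(\phi)|>\gamma L\Big\}.
$$

### 3.2. Sure screening property

We impose two conditions on the population and none on the design.

(C1) $\widetilde T$ has a hazard $\lambda$ on $[0,1]$, and $\int_W\lambda\ge1/K$.

(C2) For every $k$, $E\widetilde X_k^2\le1$ and $\lambda(t)E(1+\widetilde X_k^2\mid\widetilde T=t)\le K$ for almost every $t\in[0,1]$.

Condition (C1) keeps $D$ away from zero. Condition (C2) holds, for a suitable $K$, for any standardized covariates if $S(1)>0$ and the conditional densities of $\widetilde T$ given $\widetilde X_k$ are uniformly bounded. The covariates may be arbitrarily dependent.

The design enters through
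$$
\mathcal E(g)=Eg(A)^2+\int G\,g'^2,\qquad\mathcal G=\{g\in\mathcal L:\mathcal E(g)\le\epsilon^2\},
$$
and the three rates
$$
r_\infty=\sup_{g\in\mathcal G}\max_W|g|,\qquad
r_1=\sup_{g\in\mathcal G}\Big\{|g(\tau_{\rm A})|+|g(\tau_{\rm C})|+\int_W|g|\Big\},
$$
$$
r_0=\sup\Big\{\int_Wu:\ 0\le u\le1,\ n\int_WGu^2\le1\Big\}.
$$
We have $\epsilon\le r_\infty$, $\epsilon\le r_1\le3r_\infty$ and $0<r_0\le1$. The rate $r_0$ is the cost of not knowing $\lambda$, and it does not involve $p$.

**Theorem 3.1.** *Suppose that (A1), (A2), (C1) and (C2) hold. There is a constant $M$, depending only on $K$, such that the following hold for every design.*

*(a) Probabilistic bound. There is a random variable $\Xi\ge0$, depending on neither the covariates nor $L$, with $E\Xi\le Mr_0$ and*
$$
P\Big\{\max_{k\le p}|\widehat\rho_k-\rho_k|>M(r_1+\Xi)\Big\}\le6e^{-L}.
$$
*In particular, the maximal error is $O_P(r_1+r_0)$.*

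*(b) Sure screening property. Let $\gamma\ge M$, and let $\mathcal I$ be any set of indices $k$ each of which satisfies*
$$
\sigma_k\ge M\gamma\,r_\infty\qquad\text{or}\qquad|\rho_k|\ge M\gamma\min(r_\infty,\ r_1+1/L).
$$
*Then*
$$
P\big(\mathcal I\subseteq\widehat{\mathcal I}\subseteq\{k:\sigma_k>0\}\big)\ge1-6e^{-L}.
$$

The second inclusion in (b) removes every covariate that is independent of the lifetime. The family $\Phi_2$ is needed only for the term $r_1+1/L$.

### 3.3. Optimality

Let $\mathcal P(Q)$ be the class of models with design $Q$ that satisfy (A1), (A2), (C1) and (C2). The procedures in the next theorem may depend on $Q$.

**Theorem 3.2.** *Let $L=\log p$. There is $c>0$, depending only on $K$, with the following properties.*

*(a) For every $Q$ and every screening rule $\check{\mathcal I}$, some model in $\mathcal P(Q)$ has a single informative covariate $k$, with $\sigma_k\ge cr_\infty$, and*
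$$
P\big(k\in\check{\mathcal I},\ |\check{\mathcal I}|\le\sqrt p\big)\le p^{-1/8}.
$$
*The same holds with $|\rho_k|\ge cr_1$ in place of $\sigma_k\ge cr_\infty$.*

*(b) For every $Q$ and every estimator $(\check\rho_k)$, some model in $\mathcal P(Q)$ has*
$$
P\Big\{\max_k|\check\rho_k-\rho_k|\ge c(r_1+r_0)\Big\}\ge1/5 .
$$

*(c) For $W=[0,1]$ there is a design with $r_1\asymp\epsilon$ for which (a) holds with $|\rho_k|\ge c(L/n^2)^{1/5}$.*

For every design, then, $r_1+r_0$ is the minimax estimation rate and $r_\infty$ is the minimax screening threshold for $\sigma_k$. The threshold for $|\rho_k|$ is $r_1$ whenever $r_1\asymp r_\infty$. It is $r_1$ for every design when $\log p\gtrsim n^{1/3}$, because then $1/L\lesssim\epsilon$. Part (c) shows that this range of $p$ cannot be enlarged in general, since $(L/n^2)^{1/5}/\epsilon=(n/L^3)^{1/10}$.

## 4. Proof of Theorem 3.1

The technical lemmas are in the Appendix. By (C2) and (2), almost everywhere on $[0,1]$,
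$$
\lambda\le K,\qquad e^{-K}G\le y\le G,\qquad E(\widetilde X_k^2\mid\widetilde T\ge t)\le e^K,\qquad|m_k|+|m_k'|\lesssim1 .\tag{7}
$$
Let $\mathcal F$ be generated by the pilot sample and $A_1,\ldots,A_N$. The quantities in (6) are $\mathcal F$-measurable for $\phi\in\Phi\cup\{\widetilde\phi\}$. Given $\mathcal F$, the main subjects are independent. Put $\omega(\phi)=\sup_{g\in\mathcal G}\int\phi g'$.

### 4.1. Proof of (a)

**Examine the pilot sample.** Let $\bar R(t)=\sum_{i\le N}P(A_i<t\le Y_i\mid A_i)$, and define the function
$$
U_k=1+\frac{|\sqrt{\bar R}-\sqrt R|+|\sqrt{Ny}-\sqrt R|}{\sqrt L}+\sqrt{R/L}\,|\widetilde m_k-m_k|.
$$
Fix $t$ and $x\ge0$. Both $R_0(t)$ and $\bar R(t)$ are sums of independent $[0,1]$-valued variables with total mean $Ny(t)$, so Lemma A.2 applies to them.

Given the pilot risk set at $t$, its members have independent covariates with the law of $\widetilde X_k$ given $\widetilde T\ge t$. By Lemma A.1, with probability at least $1-2e^{-xL}$,
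$$
|\widetilde m_k-(R_0/R)m_k|\le(e^K+x)\sqrt{L/R}\quad\text{at }t.
$$
Also $1-R_0/R\le\sqrt{L/R}$ and $\sqrt R-\sqrt{R_0}\le\sqrt L$. Together these give
$$
P\{U_k(t)>M(1+x)\}\le6e^{-xL}.
$$

Integrating this tail bound gives $EU_k(t)^{6L}\le M^{6L}$. By Jensen's inequality, $E(\int U_k^6)^L\le M^{6L}$. Markov's inequality and $p\le e^L$ now show that
$$
\Omega_1=\Big\{\max_k\int U_k^6\le e^2M^6\Big\}\in\mathcal F
$$
has probability at least $1-e^{-L}$. Because $R\ge L$, the definition of $U_k$ implies
$$
\begin{gathered}
\bar R\le RU_k^2,\qquad|\bar R-R|\le2\sqrt{LR}\,U_k^2,\\
\max(\bar R,Ny)\le2R+2LU_k^2,\qquad|\widetilde m_k-m_k|\le\sqrt{L/R}\,U_k .
\end{gathered}\tag{8}
$$

**Examine $\widehat\omega$.** Represent $A_1,\ldots,A_N$ as images of independent uniform variables under the quantile function of $A$. Cut $(0,1)$ into $J=\max\{1,\lfloor N/(16L)\rfloor\}$ equal cells, so that $N/J\le32L$. Let $\Omega_2$ be the event that each cell contains at least $N/(2J)$ of the uniform variables. This is certain if $J=1$. Otherwise Lemma A.2 gives $P(\Omega_2^c)\le Je^{-2L}\le e^{-L}$.

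The images of the cells have diameters $\delta_l$ with $\sum_l\delta_l\le1$. On $\Omega_2$, every $g\in\mathcal L$ therefore satisfies
$$
N\,Eg(A)^2\le\frac NJ\sum_l\Big\{2\min_{i\text{ in cell }l}g(A_i)^2+2\delta_l^2\Big\}\le4\sum_{i\le N}g(A_i)^2+64L .
$$
On $\Omega_1$, (7) and (8) give $N\int Gg'^2\lesssim\int Rg'^2+L$. So $g\in\mathcal L$ and $\widehat{\mathcal E}(g)\le L$ imply $g/M\in\mathcal G$. Hence, on $\Omega_1\cap\Omega_2$,
$$
\widehat\omega(\phi)\lesssim\omega(\phi)\quad\text{for all }\phi.\tag{9}
$$

**Examine the bias.** Write $g=g_\phi$, $\widehat\omega=\widehat\omega(\phi)>0$ and
$$
B(f)=\int\phi f'-\frac{\widehat\omega}L\widehat{\mathcal E}(g,f).
$$
The first-order condition in (6) is $B(f)\le B(g)$ for all $f\in\mathcal L$. Let $z=\widehat{\mathcal E}(g)/L$. Taking $f=0$, and rescaling $g$ in the definition of $\widehat\omega$, we get
$$
\widehat\omega z\le\int\phi g'\le\widehat\omega\max(1,\sqrt z).
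$$
Thus $z\le1$ and $B(g)\le\widehat\omega$. Since $B$ is linear and $\mathcal L=-\mathcal L$, we have $|B(f)|\le\widehat\omega$ on $\mathcal L$. Taking $f=m_k/M$ yields
$$
\widehat{\mathcal E}(g_\phi)\le L,\qquad
\Big|\frac{\widehat{\mathcal E}(g_\phi,m_k)}L-\frac{\theta_k(\phi)}{\widehat\omega(\phi)}\Big|\lesssim1 .\tag{10}
$$

**Examine the stochastic error.** Let $(v,w)$ be $\mathcal F$-measurable, with $|w|\le1$ and $\sum v_i^2+\int Rw^2\le L$. We claim that, on $\Omega_1$,
$$
P\Big\{\Big|Z_k(v,w)-\sum_{i\le N}v_im_k(A_i)-\int Rwm_k'\Big|>ML\ \Big|\ \mathcal F\Big\}\le4e^{-4L}.\tag{11}
$$
Given $\mathcal F$, the variables $v_iX_{ik}$ have means $v_im_k(A_i)$, and their second moments sum to at most $e^KL$.

The rest of (5) is $\sum_i\psi(\xi_i)$, where $\xi_i=\Delta_iw(Y_i)\{\widetilde m_k(Y_i)-X_{ik}\}$. Given $\mathcal F$, observed failures in the main sample have mean density $\bar R\lambda$. The covariate of a failure at $t$ has the law of $\widetilde X_k$ given $\widetilde T=t$. By (2),
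$$
\sum_iE(\xi_i\mid\mathcal F)=\int w\bar R\,\{m_k'+\lambda(\widetilde m_k-m_k)\}.
$$
By (7), (8) and the Cauchy–Schwarz inequality, this differs from $\int Rwm_k'$ by at most
$$
M\int|w|\sqrt{LR}\,U_k^3\le M\sqrt L\Big(\int Rw^2\Big)^{1/2}\Big(\int U_k^6\Big)^{1/2}\lesssim L .
$$
By (C2), (8) and $|w|\le1$,
$$
\sum_iE(\xi_i^2\mid\mathcal F)\lesssim\int w^2\bar R\{1+(\widetilde m_k-m_k)^2\}\le\int(2Rw^2+2LU_k^2+LU_k^4)\lesssim L .
$$
Applying Lemma A.1 with $x=4L$ to each of the two sums proves (11).

**Derive the bound.** Since $L>2$, we have $|\Phi|+1\le n+4^H+1\le e^{2L}$. Apply (11) with $v_i=g_\phi(A_i)$ and $w=g_\phi'$, for which the centering equals $\widehat{\mathcal E}(g_\phi,m_k)$. By a union bound and (10), there is an event of probability at least $1-6e^{-L}$ on which (9) holds and
$$
\Big|\frac{Z_k(\phi)}L-\frac{\theta_k(\phi)}{\widehat\omega(\phi)}\Big|\le M_0\quad\text{for all }k\le p,\ \phi\in\Phi\cup\{\widetilde\phi\}.\tag{12}
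$$
Here $M_0$ depends only on $K$.

The integration by parts in (3) gives $\omega(\phi_0)\le2Kr_1$. Therefore
$$
\omega(\phi)\le2Kr_1+\|\phi-\phi_0\|_1,\qquad|\theta_k(\phi)-\theta_k(\phi_0)|\lesssim\|\phi-\phi_0\|_1 .\tag{13}
$$
Let $\Xi=\min(1,\sup_W|\widetilde\Lambda-\Lambda|)$. Then $\|\widetilde\phi-\phi_0\|_\infty\le2\Xi$ and $|\widetilde D-D|\le\Xi$. Moreover $D,\widetilde D\gtrsim1$ and $|\theta_k(\phi_0)|\lesssim1$. Combining (3), (9), (12) and (13) gives $\max_k|\widehat\rho_k-\rho_k|\lesssim r_1+\Xi$.

**Examine $\Xi$.** Let $W_1=\{t\in W:nG(t)<1/r_0\}$ and $W_2=W\setminus W_1$. Put $u=\min\{1,(r_0nG)^{-1}\}$ and $s=\int_Wu$, so that $n\int_WGu^2\le s/r_0$. If $s>r_0$, then $u\sqrt{r_0/s}$ is admissible in the definition of $r_0$ and has integral $\sqrt{r_0s}>r_0$, a contradiction. So $s\le r_0$, which implies
$$
|W_1|\le r_0,\qquad\int_{W_2}(nG)^{-1}\le r_0^2 .
$$

The process $N_0$ counting pilot failures has intensity $R_0\lambda$, and
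$$
d\widetilde\Lambda-d\Lambda=\frac{\mathbb I(R_0>0)}{R_0}(dN_0-R_0\lambda\,dt)-\mathbb I(R_0=0)\lambda\,dt .
$$
Its expected total variation on $W_1$ is at most $2K|W_1|$. Since $R_0(t)$ is binomial, $E\{\mathbb I(R_0>0)/R_0\}\le2/(Ny)$ and $P(R_0=0)\le1/(Ny)$. Applying Doob's $L^2$ inequality to the martingale part on $W_2$ gives
$$
E\Xi\lesssim|W_1|+\Big(\int_{W_2}\frac1{nG}\Big)^{1/2}+\int_{W_2}\frac1{nG}\le3r_0 .\qquad\square
$$

### 4.2. Proof of (b)

Work on the event where (9) and (12) hold. If $\sigma_k=0$, then $\theta_k(\phi)=0$ for all $\phi\in\Phi$. So $k\notin\widehat{\mathcal I}$ when $\gamma\ge M_0$.

For any $k$, (7) provides $\phi\in\Phi_1$ with $|\theta_k(\phi)|\ge\sigma_k-M/n$. Since $\omega(\phi)\le2r_\infty$ and $1/n\le r_\infty$,
$$
\max_{\phi\in\Phi_1}|Z_k(\phi)|/L\ge c\,\sigma_k/r_\infty-M .
$$
By (4), the same bound holds with $|\rho_k|$ in place of $\sigma_k$ and a smaller $c$.

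Next, on each of the $H$ subintervals, round the left-endpoint value of $\phi_0$ up to a multiple of $1/H$. This gives $\phi\in\Phi_2$ with $\|\phi-\phi_0\|_1\le2/H\le4/L$. By (3) and (13),
$$
\max_{\phi\in\Phi_2}|Z_k(\phi)|/L\ge c\,|\rho_k|/(r_1+1/L)-M .
$$
If the constant in the theorem is large enough, one of these lower bounds exceeds $\gamma$ for each $k\in\mathcal I$. $\square$

## 5. Proof of Theorem 3.2

We use the classical two-point and second-moment methods (see Ingster and Suslina, 2003). All covariates in this section take the values $\pm1$.

Given a hazard $\lambda$ and a Lipschitz function $m$, put $b=m-m'/\lambda$ on $[0,1]$ and $b=m(1)$ beyond. If $|b|\le1$, the law
$$
P(\widetilde X_k=x\mid\widetilde T=t)=\{1+xb(t)\}/2
$$
has $m_k=m$, because $(Sm)'=-\lambda Sb$ and $m_k(1)=m(1)$. Let the other covariates be independent fair signs, independent of everything else. Give $(\widetilde A,C)$ the law proportional to $Q(da,dc)/S(a)$, so that the design is $Q$. Call this model $P_{k,m,\lambda}$. Every hazard used below satisfies $\lambda\le3/2$ and $\int_W\lambda\ge1/K$, so these models lie in $\mathcal P(Q)$.

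### 5.1. Proof of (a)

Take $\lambda\equiv1$ and $m=g/5$ with $g\in\mathcal G$. Then $|b|\le3/5$ by Lemma A.3. Write $P_k=P_{k,m,1}$, and let $P_0$ be the model with $m=0$. The likelihood ratio of $P_k$ to $P_0$ is $\prod_{i\le n}(1+\vartheta_iX_{ik})$, where
$$
\vartheta=\Delta b(Y)+(1-\Delta)m(Y)=m(A)+\int_A^Ym'-\Delta m'(Y).
$$
Each of the last two terms has second moment at most $\int Gm'^2$. Thus $E\vartheta^2\le6\mathcal E(m)\le\epsilon^2/4$. The likelihood ratio has second moment $(1+E\vartheta^2)^n\le p^{1/4}$ under $P_0$.

Let $F_k=\{k\in\check{\mathcal I},|\check{\mathcal I}|\le\sqrt p\}$, so that $\sum_kP_0(F_k)\le\sqrt p$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\frac1p\sum_kP_k(F_k)\le p^{1/8}\Big\{\frac1p\sum_kP_0(F_k)\Big\}^{1/2}\le p^{-1/8}.\tag{14}
$$
It remains to choose $g$ with a large signal. The modifications below stay in $\mathcal G$ by Lemma A.3.

For $\sigma_k$, choose $f\in\mathcal G$ and $t_0\in W$ with $|f(t_0)|\ge r_\infty/2$. Choose $t_1\in W$ with $|t_1-t_0|\ge|W|/2$. Then $g(t)=|t-t_1|f(t)/3$ vanishes at $t_1$ and has $|g(t_0)|\gtrsim r_\infty$. Hence $\sigma_k\gtrsim r_\infty$.

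For $\rho_k$, note that the density and the atom of $\nu$ are both at least $e^{-2}$. So some nonnegative $f\in\mathcal G$ has $f(\tau_{\rm A})+\int f\,d\nu\gtrsim r_1$. If $\int f\,d\nu\ge2f(\tau_{\rm A})$, take $g=f$; then (3) gives $|\rho_k|\gtrsim r_1$. Otherwise $f(\tau_{\rm A})\gtrsim r_1$, and we take
$$
g(t)=(\tau_{\rm C}-t)_+\min\{f(t),f(\tau_{\rm A})\}/3 .
$$
On $W$ this function is largest at $\tau_{\rm A}$, and it vanishes at $\tau_{\rm C}$. Hence $g(\tau_{\rm A})-\int g\,d\nu\ge e^{-2}g(\tau_{\rm A})\gtrsim r_1$, and (3) applies again. $\square$

### 5.2. Proof of (b)

Apply (a) to $\check{\mathcal I}=\{l:|\check\rho_l|\ge cr_1/2\}$. A maximal error below $cr_1/2$ forces $\check{\mathcal I}=\{k\}$. So the error is at least $cr_1/2$ with probability at least $1-p^{-1/8}>1/5$.

For $r_0$, choose an admissible $u$ that vanishes off $W$ and has $\int u\ge r_0/2$. Let $m(t)=-t/8$, and compare the models $P_{1,m,\lambda}$ with $\lambda=1$ and $\lambda=1+u/2$. In both, $|b|\le1/4$. By (3),
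$$
\rho_1=\frac{\int\phi_0}{8\int\phi_0\lambda}.
$$
This equals $1/8$ in the first model. In the second it is smaller by $\int\phi_0u/(16D)\ge e^{-3}r_0/16$.

The law of $(A,C,\mathbf X)$ is the same in both models. Since $P(\widetilde T\ge t,\widetilde X_1=x)=S(t)\{1+xm(t)\}/2$, the hazard given $\widetilde X_1=x$ is $\lambda-xm'/(1+xm)$. The two conditional hazards $h_0$ and $h_1$ are thus at least $6/7$ and differ by $u/2$. The Kullback–Leibler divergence between the samples is at most
$$
nE\int_A^Y\Big(h_1\log\frac{h_1}{h_0}-h_1+h_0\Big)\le nE\int_A^Y\frac{(h_1-h_0)^2}{h_0}\le\frac n2\int Gu^2\le\frac12 ,
$$
where $E$ refers to the second model. By Pinsker's inequality, the total variation distance is at most $1/2$. Under one of the models, the error is therefore at least $e^{-3}r_0/32$ with probability at least $1/4$. Using whichever of $r_1$ and $r_0$ is larger completes the proof. $\square$

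### 5.3. Proof of (c)

Let $C=0$. Let $A$ be $0$, $1$ or uniform on $[0,1]$, with probability $1/3$ each. Then $r_1\le3\sqrt3\,\epsilon$.

Cut $[0,1]$ into $J=\lceil(n^2/L)^{1/5}\rceil$ equal cells. Let $f_l$ consist of a positive tent on the first half of cell $l$ and a negative tent on its second half, with slopes $\pm1$. For $s\in\{\pm1\}^J$, define
$$
m_s=\frac1{10}\sum_ls_lf_l,\qquad S_s(t)^2=1-\int_0^t\Big(\frac12+\frac{\operatorname{sgn}m_s}4\Big).
$$
The hazard $\lambda_s$ of $S_s$ lies in $[1/8,3/4]$ and integrates to $(\log2)/2$. Also $|b|\le1$. By (3), $D|\rho_k|=\frac14\int|m_s|\asymp1/J$.

Only $(A_i,\mathbf X_i)$ is observed, so the likelihood ratio of $P_{k,m_s,\lambda_s}$ to $P_0$ is $\prod_i\{1+m_s(A_i)X_{ik}\}$. Its average over uniform $s$ has second moment
$$
E_{s,s'}\Big(1+\frac13\int m_sm_{s'}\Big)^n\le\Big\{\cosh\frac{n}{300J^3}\Big\}^J\le\exp\Big(\frac{n^2}{4J^5}\Big)\le p^{1/4}.
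$$
So (14) holds for these mixtures, and the claim follows for some pair $(k,s)$. $\square$

## 6. Analysis of three designs

In each design below $r_1\asymp r_\infty$. With $L=\log p$, this common order is the minimax screening threshold for both $|\rho_k|$ and $\sigma_k$.

### 6.1. Bounded weights

Under (C2) we have $G\asymp G_0$, so the following case corresponds to the setting of Chen (2024).

**Corollary 6.1.** *Under the conditions of Theorem 3.1, suppose that $G\ge1/K$ on $W$. Then $r_1\asymp r_\infty\asymp\epsilon$, and $\max_k|\widehat\rho_k-\rho_k|\lesssim\epsilon$ with probability at least $1-12e^{-L}$.*

*Proof.* For $g\in\mathcal G$, Lemma A.3 gives $\int_W(g^2+g'^2)\le3K\epsilon^2$. Hence $\max_W|g|\lesssim\epsilon$.

An empirical distribution function of $N$ observations has uniform error above $x$ with probability at most $2e^{-2Nx^2}$ (Massart, 1990). Apply this to the pilot entry, exit and observed failure times. With probability at least $1-6e^{-L}$, both $R_0/N-y$ and $(N_0-EN_0)/N$ are uniformly $O(\epsilon)$. On $W$, the function $y$ is bounded below and has variation at most 2. For $\epsilon\le c$, integration by parts in the last term of
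$$
\widetilde\Lambda(t)-\Lambda(t)=\int_{\tau_{\rm A}}^t\Big(\frac N{R_0}-\frac1y\Big)\frac{dN_0}N+\int_{\tau_{\rm A}}^t\frac{d(N_0-EN_0)}{Ny}
$$
gives $\Xi\lesssim\epsilon$. For $\epsilon>c$ this bound is trivial. Now apply Theorem 3.1(a). $\square$

**Remark.** In this design, bounded covariates make the hazard bound unnecessary. Suppose that $|\widetilde X_k|\le1$, that $\widetilde T>0$ has continuous $S$ with $S(1)\ge1/K$, and that $\log\{S(\tau_{\rm A})/S(\tau_{\rm C})\}\ge1/K$. Take $w=c\sqrt{Ln}\,\widetilde\phi/R$ and estimate $\rho_k$ by $-Z_k(0,w)/(c\sqrt{Ln}\,\widetilde D)$.

This estimator is invariant under the time change $t\mapsto\{t-\log S(t)\}/\{1-\log S(1)\}$, after which (C1) and (C2) hold with a larger $K$. On the pilot event in the proof above, $R\gtrsim n$ on $W$, so (11) applies for small $c$. Its centering is $c\sqrt{Ln}\,\theta_k(\widetilde\phi)$. By (13), the maximal error is again $O(\epsilon)$ with probability $1-O(e^{-L})$.

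### 6.2. Short or no follow-up

**Corollary 6.2.** *Let $\tau_{\rm A}\ge1/K$, and let $A$ have a density with values in $[1/K,K]$ on $[0,1]$. Let $C=\min(C_0,1-A)$, where $C_0\in[0,1]$ is independent of $A$ and otherwise arbitrary. With $d=nEC_0\in[0,n]$,*
$$
r_1\asymp r_\infty\asymp\min\big\{(L/n)^{1/3},\ L^{1/2}(nd)^{-1/4}\big\},\qquad r_0\asymp\min(1,d^{-1/2}).
$$

*Proof.* Let $\ell=d/n$. We have $G(t)\asymp E\min(C_0,t)\in[t\ell,\ell]$. So $G\lesssim\ell$ everywhere and $G\asymp\ell$ on $W$. The order of $r_0$ follows from the Cauchy–Schwarz inequality and a constant choice of $u$.

Let $x=\max(\epsilon^{2/3},\sqrt\ell)\le1$. Each $t\in W$ lies in an interval $V\subseteq W$ of length $x|W|$. For $g\in\mathcal G$,
$$
|g(t)|\le\frac1{|V|}\int_V|g|+\int_V|g'|\lesssim\frac\epsilon{\sqrt x}+\min\big(x,\epsilon\sqrt{x/\ell}\big)\le\frac{2\epsilon}{\sqrt x}.
$$
Conversely, $g(t)=c\epsilon x^{-1/2}(1-|t-\tau_{\rm A}|/x)_+$ has slope at most $c$ and $\mathcal E(g)\lesssim c^2\epsilon^2(1+\ell/x^2)$. It lies in $\mathcal G$ for small $c$. So both rates have order $\epsilon x^{-1/2}$, as claimed. $\square$

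Under (C1) and (C2), the expected number of failures is $n\int y\lambda\asymp d$. The effective sample size for screening is $\sqrt{nd}$ as long as $d\ge n^{1/3}L^{2/3}$. Below that level the threshold is the familiar cube-root rate of Lipschitz regression. It tends to zero whenever $\log p=o(n)$, even if $d=0$, although uniformly consistent estimation of $\rho_k$ requires $d\to\infty$.

The statistic (1) is undefined when $d=0$. The next result shows that a sharper analysis of (1) cannot give our rate.

**Proposition 6.3.** *In Corollary 6.2, let $A$ be uniform and $C_0\equiv d/n$. Let $\widetilde T$ be standard exponential, and let the covariates be independent fair signs, independent of $\widetilde T$, so that every $\rho_k=0$. Let $\widehat G>0$ be any function of the data $(A_i,Y_i,\Delta_i)$. If $d/\log n\to\infty$ and $d/n\to0$, then with probability tending to one at least $c\sqrt p$ indices satisfy*
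$$
\widehat\rho_k^{\,\rm CI}\ge c\min\{1,\sqrt{\log p/d}\}.
$$

*Proof.* Let $\ell=d/n$ and $F=\{i:\Delta_i=1\}$. Cut the time axis into cells of length $\ell/2$. By Lemma A.2 and a union bound, with probability tending to one:

- $|F|\le2d$, and some failure occurs inside $W$;
- each cell within $[0,1]$ has at least $d/4$ entrants outside $F$;
- each cell has at most $d/12$ entrants in $F$.

A failure at $t$ is compared only with subjects who entered in $(t-\ell,t]$. It is compared with every such subject outside $F$. This interval contains a whole cell and meets at most three cells. So at least half of these equally weighted comparisons involve subjects outside $F$.

Write $\widehat\rho_k^{\,\rm CI}=\sum_ia_iX_{ik}$, where $a_i=\sum_j(\pi_{ij}-\pi_{ji})$. Then
$$
\sum_{i\in F}a_i=\sum_{i\in F,\,j\notin F}\pi_{ij}\ge\frac12 .
$$
Every decomposition $a=a'+a''$ therefore has $\|a'\|_1+x\|a''\|_2\ge\frac12\min(1,x/\sqrt{2d})$. Apply Lemma A.4 with $x^2=\log p/(2\kappa)$. Given all $(A_i,Y_i,\Delta_i)$, the $p$ statistics are independent, and each exceeds the stated level with probability at least $\kappa^{-1}p^{-1/2}$. Lemma A.2 finishes the proof. $\square$

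### 6.3. A window that starts at the origin

**Corollary 6.4.** *Let $\tau_{\rm A}=0$ and $C=1-A$. Suppose that $t^a/K\le P(A<t)\le Kt^a$ on $[0,1]$ for some $a>0$. With constants that also depend on $a$,*
$$
r_0\lesssim r_1\asymp r_\infty\asymp
\begin{cases}\epsilon,&a<1,\\ \epsilon\sqrt{\log(2/\epsilon)},&a=1,\\ \epsilon^{2/(1+a)},&a>1.\end{cases}
$$

The weights in (1) are unbounded here. Length-biased sampling has $a=1$.

*Proof.* Here $G(t)=P(A<t)$. Let $q$ be the supremum of $\int u$ over $0\le u\le\mathbb I_W$ with $\int Gu^2\le\epsilon^2$. Then $r_0\le q$ and $\epsilon\lesssim q$.

Since $G\gtrsim1$ on $[\tau_{\rm C}/2,\tau_{\rm C}]$, the first step of Corollary 6.1 gives $|g(\tau_{\rm C})|\lesssim\epsilon$ for $g\in\mathcal G$. As $\int_W|g'|\le q$, we get $r_\infty\lesssim q$. Conversely, $g(t)=\int_t^1u$ has $Eg(A)^2\le\int Gu^2$, so $r_1\gtrsim q$.

Put $x=(\tau_{\rm C}/2)\,\epsilon^{\min\{1,2/(1+a)\}}$ and $I=\int_x^{\tau_{\rm C}}t^{-a}dt$. In the three cases, $I$ has order $1$, $\log(2/\epsilon)$ and $x^{1-a}$. The Cauchy–Schwarz inequality gives $q\lesssim x+\epsilon\sqrt I\lesssim\epsilon\sqrt I$. For small $c$, the function $u(t)=c\epsilon I^{-1/2}t^{-a}\mathbb I(x\le t\le\tau_{\rm C})$ is admissible, so $q\gtrsim\epsilon\sqrt I$. $\square$

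## 7. Discussion

Entries and failures measure the level and the slope of the same function $m_k$. Combining them gives rate-optimal estimation of the C-index signals for every design, and permits sure screening with few or no failures.

The results have some limits. The gain relies on entry being independent of the covariates in the population; a calendar trend in a covariate could otherwise be mistaken for a survival effect. The rates are optimal only up to constants, the choice of $\gamma$ depends on $K$, and we have made no numerical comparison. Finally, when $\log p\ll n^{1/3}$ and $r_1\ll r_\infty$, we only locate the screening threshold for $|\rho_k|$ between $r_1$ and $\min(r_\infty,r_1+1/L)$. The estimation rate and the threshold for $\sigma_k$ have no such gap.

## Appendix. Technical Lemmas

The first lemma is a version of the argument of Catoni (2012).

**Lemma A.1.** *For independent square-integrable $\xi_i$ and $x\ge0$,*
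$$
P\Big\{\Big|\sum\psi(\xi_i)-\sum E\xi_i\Big|>\sum E\xi_i^2+x\Big\}\le2e^{-x}.
$$

*Proof.* For all real $z$, $e^{\psi(z)}\le1+z+z^2$. Hence $Ee^{\pm\psi(\xi_i)}\le\exp(\pm E\xi_i+E\xi_i^2)$. Multiply over $i$ and use Markov's inequality. $\square$

The next lemma collects the standard Bernstein and Chernoff bounds (see Boucheron et al., 2013, Chapter 2).

**Lemma A.2.** *Let $V$ be a sum of independent $[0,1]$-valued variables, with $EV=\mu$. Each of the events $V>\mu+\sqrt{2\mu x}+2x/3$ and $V<\mu-\sqrt{2\mu x}$ has probability at most $e^{-x}$. Consequently,*
$$
P\big(|\sqrt V-\sqrt\mu|>\sqrt{2x}\big)\le2e^{-x},\qquad P(V<\mu/2)\le e^{-\mu/8}.
$$

**Lemma A.3.** *Let $g\in\mathcal G$. Then $\|g\|_\infty\le2$ and $\int Gg^2\le2\mathcal E(g)$. The set $\mathcal G$ contains $|g|$, $\min(|g|,z)$ for $z\ge0$, and $\chi g/3$ for $\chi\in\mathcal L$ with $|\chi|\le1$.*

*Proof.* Since $Eg(A)^2\le1$, we have $|g|\le1$ somewhere and hence $|g|\le2$ everywhere. For $t\in[A,A+C]$,
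$$
g(t)^2\le2g(A)^2+2\int_A^{A+C}g'^2 .
$$
So $\int Gg^2=E\int_A^{A+C}g^2\le2\mathcal E(g)$. Taking absolute values or truncating increases neither $|g|$ nor $|g'|$. Finally, $|(\chi g)'|\le3$ and $\mathcal E(\chi g)\le2\mathcal E(g)+2\int Gg^2\le6\mathcal E(g)$. $\square$

**Lemma A.4** (Montgomery-Smith, 1990). *There is a universal $\kappa\ge1$ such that, for independent fair signs $s_i$, every nonzero vector $a$ and every $x>0$,*
$$
P\Big\{\sum_ia_is_i>\kappa^{-1}\inf_{a=a'+a''}\big(\|a'\|_1+x\|a''\|_2\big)\Big\}\ge\kappa^{-1}e^{-\kappa x^2}.
$$
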